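# CLOSING THE TWO-SAMPLE GAP: INSTANCE-OPTIMAL CLOSENESS TESTING AT THE EXACT RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In closeness testing, one receives $m$ samples from an unknown distribution $q$ and $n\le m$ samples from an unknown distribution $p$, and must separate $p=q$ from $d_{\rm TV}(p,q)>\varepsilon$. Known instance-dependent bounds lose logarithmic factors in the sample size or in the radius, and even a constant loss in the radius can cost polynomially many samples. We construct one test, depending only on $m$ and $n$, that is optimal for every $q$ at the exact radius. If any test tailored to $\varepsilon\le1/2$ and to the probabilities of $q$, but not their labels, succeeds with $(m,n)$ samples, then ours succeeds at the same $\varepsilon$ with $(Cm,Cn)$ samples. The constant $C$ is universal.

For equal sample sizes on an infinite alphabet, we also give an explicit formula for the sample complexity of every $q$. For the harmonic law on $k$ symbols and fixed $\varepsilon\le 1/3$, the answer is
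$$\Theta\big((\log k)\,k^{2(1-\varepsilon)/3}\big).$$
The test combines weighted collision and linear statistics with a symmetry check on a three-way table of counts. The lower bound turns any alternative that this test misses into a prior that defeats all tests. It copies the alternative on symbols absent from an auxiliary sample and applies graded thinning to the others.

## 1 INTRODUCTION

Instance-optimal testing seeks the sample complexity of each individual null. For identity testing, where $q$ is known, Valiant & Valiant (2017) determined it up to a constant factor inside the radius $\varepsilon$. Canonne (2024) asked for the answer at the exact radius. Dewasurendra (2026) found it for Zipfian nulls. The harmonic law $q_i\propto1/i$ on $[k]$ needs $\Theta((\log k)k^{(1-\varepsilon)/2})$ samples, so rescaling $\varepsilon$ changes the exponent. The question has since been answered for all known nulls (see Zhang, 2026).

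In many applications the null is itself available only through data, as when two corpora are compared. The optimal identity tests then cannot be run. Their weights depend on $q_i$, and a sample of size $m$ says little about individual probabilities below $1/m$. For a heavy-tailed law, these are the symbols that decide the problem.

We resolve this two-sample problem at the exact radius. Our benchmark is a test that knows $\varepsilon$ and the whole multiset $\{q_i\}$, and lacks only the assignment of probabilities to symbols. We show that this knowledge is worth at most a constant factor in the sample sizes.

**Contributions.**

1. We give a single test that matches the benchmark for every distribution, every countable alphabet, every $\varepsilon\le1/2$ and all $m\ge n$. Identity testing is the limit $m\to\infty$.
2. For $m=n$ on an infinite alphabet, we express the optimal radius as a water-filling term, an $\ell_{2/3}$ term and a parametric term.
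3. For Zipfian laws we determine the trade-off between $m$ and $n$.
4. We introduce a copy-or-thin prior, which proves optimality without identifying the least favorable alternative.

## 2 RELATED WORK

**Closeness testing.** The problem goes back to Batu et al. (2013). Its worst-case complexity on $k$ symbols is $\Theta(k^{2/3}\varepsilon^{-4/3}+\sqrt k\,\varepsilon^{-2})$ (Valiant, 2011; Chan et al., 2014). Unequal sample sizes are treated by Bhattacharya & Valiant (2015) and Diakonikolas & Kane (2016).

**Instance-dependent bounds.** Diakonikolas & Kane (2016) give an adaptive tester whose guarantee carries polylogarithmic factors. The closest work is Lam-Weil et al. (2022). For equal sample sizes, they determine the local minimax radius up to logarithmic factors, using weights estimated from a split sample. Neither result determines the sample complexity at a given radius. Acharya et al. (2012) compete with a test that knows both distributions up to relabeling, and show that this stronger benchmark forces a polynomial loss.

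**The exact radius for a known null.** We take graded thinning from Dewasurendra (2026). Zhang (2026) treats every known null at every confidence level, and surveys the 2026 manuscripts that settled constant confidence. We borrow four ingredients presented there:

- priors that mix random signs with random deletions;
- the exponents $2/3$ and $1/2$ in their variance profile;
- a linear statistic with square-root weights;
- the use of a one-symbol inequality and a small final shift of mass.

**Lower-bound methods.** Valiant (2011) brought the Poisson approximation of Roos (1999) into distribution testing, and spliced the frequent part of one distribution onto the rare part of another. Our copying step is a randomized relative of that splice. It leaves $q$ unchanged and gives up no distance. Our symmetry statistic is a weighted Hellinger version of the test of Bowker (1948).

*Table 1: Instance-dependent guarantees.*

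| Result | Sample sizes | Nulls | Loss |
|---|---|---|---|
| Dewasurendra | $q$ known | Zipfian | constant in $n$ |
| Zhang and work cited there | $q$ known | all | constant in $n$ |
| Diakonikolas–Kane | $m=n$ | all | polylogarithmic factors |
| Lam-Weil et al. | $m=n$ | all | logarithmic in $\varepsilon$ |
| Theorem 1 | all $m\ge n$ | all | constant in $m,n$ |

## 3 SETUP AND MAIN RESULTS

The alphabet $\mathcal X$ is finite or countably infinite, and $d_{\rm TV}(p,q)=\sum_i(q_i-p_i)_+$. We say that $p$ is $\varepsilon$-far from $q$ if $d_{\rm TV}(p,q)>\varepsilon$.

A pair $(m,n)$ of positive integers is **sufficient** for $(q,\varepsilon)$ if some randomized test has the following property for every bijection $\pi$ of $\mathcal X$. Given $m$ samples from $q\circ\pi$ and $n$ samples from $p\circ\pi$, it accepts when $p=q$ and rejects when $p$ is $\varepsilon$-far, each with probability at least $2/3$. The test may depend on $q$ and $\varepsilon$.

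**Theorem 1 (One test for every instance).** *There is a universal constant $C$ with the following property. For all integers $m\ge n\ge1$ there is a test, depending only on $m$ and $n$, that draws at most $Cm$ samples from $q$ and $Cn$ samples from $p$. For every $q$:*

1. *it accepts $p=q$ with probability at least $2/3$;*
2. *if $0<\varepsilon\le1/2$ and $(m,n)$ is sufficient for $(q,\varepsilon)$, it rejects every $\varepsilon$-far $p$ with probability at least $2/3$.*

For the explicit formula, number the symbols so that $q_1$ is largest, and let the sums below run over $i\ge2$. For real $n>0$, let $t_n$ be the largest $t\le1/n$ such that
$$n^2\sum_{q_i\le1/n}\min\{q_i,t\}^2\le\Big(1+n^2\sum_i q_i^2e^{-nq_i}\Big)^{1/2},$$
and put
$$\mathcal E_n(q)=\sum_{q_i\le1/n}\min\{q_i,t_n\}+\frac1{\sqrt n}\Big(\sum_{q_i>1/n}q_i^{2/3}\Big)^{3/4}+\sqrt{\frac{1-q_1}{n}}+\frac1n. \tag{1}$$

**Theorem 2 (Equal sample sizes).** *Let $\mathcal X$ be infinite, with $q$ allowed to vanish on any part of it. For every $q$ and $0<\varepsilon\le1/2$, the least $n$ for which $(n,n)$ is sufficient is*
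$$\Theta\big(\inf\{n>0:\mathcal E_n(q)\le\varepsilon\}\big),$$
*with universal constants.*

The first term of (1) is an $\ell_1$–$\ell_2$ $K$-functional, as in Blais et al. (2017). The second is the quasi-norm term of Valiant & Valiant (2017).

Following Dewasurendra (2026), a nonincreasing $q$ on $[k]\subseteq\mathcal X$ is $\kappa$-Zipfian with scale $L$ if $1/(\kappa Li)\le q_i\le\kappa/(Li)$. Let $M$ be the largest index with $\sum_{i>M}q_i\ge\varepsilon$.

**Corollary 1 (Zipfian laws).** *Let $q$ be $\kappa$-Zipfian, let $1/L\le\varepsilon\le1/3$, and let $M$ exceed a constant depending on $\kappa$. Put*
$$n^*=L\sqrt M\,\max\big\{1,\sqrt{LM/m}\big\}.$$
*A pair $m\ge n$ is sufficient if $n\ge C_\kappa n^*$, and is not sufficient if $n\le c_\kappa n^*$. For equal sizes the threshold is $\Theta_\kappa(LM^{2/3})$.*

The harmonic law has $L\asymp\log k$ and $M\asymp k^{1-\varepsilon}$, which gives the rate in the abstract. The known-null rate is reached exactly when $m$ is at least of order $k^{1-\varepsilon}\log k$.

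We write $\lesssim$ and $\asymp$ for comparisons up to universal constants, $x(S)=\sum_{i\in S}x_i$, and $\operatorname{poi}(t,j)=e^{-t}t^j/j!$.

## 4 THE FOUR-STATISTIC UPPER BOUND

Fix a real scale $m\ge n\ge1$ and put
$$\rho=n/m,\quad \mu_i=mq_i,\quad\lambda_i=nq_i,\quad y_i=np_i,\quad\delta_i=y_i-\lambda_i,\quad d_i=(-\delta_i)_+.$$
The weights come from three increasing functions:
$$u(z)=\min\{z^{1/2},z^{2/3}\},\qquad a=\min\{1,u\},\qquad h=\min\{u,u^2\}.$$
Let $Z$ be a large universal constant.

**Sampling.** Let $*$ be the most frequent symbol in a pilot sample of constant size from $q$. Put $I=\mathcal X\setminus\{*\}$ and $\Lambda=\lambda(I)$. Unless stated otherwise, sums over symbols run over $I$. Draw four independent Poissonized batches, with counts
$$X_i^\circ,\,X_i\sim{\rm Poi}(\mu_i),\qquad Y_i^\circ\sim{\rm Poi}(\lambda_i),\qquad Y_i\sim{\rm Poi}(y_i).$$
Only the last batch comes from $p$.

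**Calibration.** Let $\tau$ be the largest number in $(0,1/\rho]$ with
$$\widehat\Phi(\tau):=\rho^2\sum_{i:X_i^\circ\ge2}X_i^\circ(X_i^\circ-1)\,h(\tau/X_i^\circ)\le Z.$$
Set $\alpha_i=a(\tau/(1+X_i))$ and $\beta_i=\rho X_i\,h(\tau/X_i)$, with $\beta_i=0$ when $X_i=0$.

**Statistics.** Let $F_{jll'}$ count the symbols with $(X_i,Y_i,Y_i^\circ)=(j,l,l')$. Compute
$$T_1=\sum_i\alpha_i\big[(Y_i-Y_i^\circ)^2-Y_i-Y_i^\circ\big],\qquad T_2=\sum_i\beta_i(Y_i-Y_i^\circ),$$
$$T_3=\mathcal S(F):=\sum_{j\ge0}\sum_{l\ne l'}\frac{\big(\sqrt{F_{jll'}}-\sqrt{F_{jl'l}}\big)^2}{(j+l+l')^4},\qquad T_4=\Big(\sqrt{Y(I)}-\sqrt{Y^\circ(I)}\Big)^2.$$
Reject if any of $T_1,|T_2|,T_3,T_4$ exceeds $Z^{2/3}$.

We next describe the alternatives that can escape. For fixed $*$ and $\tau$, put $z_i=\tau/(1+\mu_i)$, and let $u_i,a_i,h_i$ be the values of $u,a,h$ at $z_i$. Define
$$\Phi(\tau)=\sum_i\lambda_i^2h_i,\qquad b_i=\mathbb E\beta_i,\qquad f=\mathbb EF.$$
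Appendix A supplies a universal $C_0\ge1$, independent of $Z$, for which
$$\lambda_ih_i/C_0\le b_i\le C_0\lambda_ih_i. \tag{2}$$

Call $p$ **concealed** at scale $(m,n)$ if there are a symbol $*$ with $q_*\ge\max_iq_i-1/100$ and a number $\tau\in(0,1/\rho]$ such that:

- **(C1)** $\Phi(\tau)\le C_0Z$, and either $\Phi(\tau)\ge Z/C_0$ or $\tau=1/\rho$;
- **(C2)** $\sum_ia_i\delta_i^2+\big|\sum_ib_i\delta_i\big|\le C_0Z^{2/3}$;
- **(C3)** $\mathcal S(f)\le4Z^{2/3}$;
- **(C4)** $\big(\sqrt{y(I)}-\sqrt\Lambda\big)^2\le4Z^{2/3}$.

**Proposition 1.** *For all sufficiently large $Z$, the test accepts $p=q$ with probability at least $0.8$. It rejects every $p$ that is not concealed with probability at least $0.8$.*

The proof is a moment calculation, given in Appendix A.

## 5 THE COPY-OR-THIN LOWER BOUND

For $U\ge0$, define a nonnegative multiplier $\xi_U$ with mean $1$ and variance $U$. If $U\le1$, it equals $1\pm\sqrt U$ with a fair sign. If $U>1$, it equals $1+U$ with probability $1/(1+U)$, and $0$ otherwise. The expected deleted fraction is the increasing function
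$$\gamma(U)=\mathbb E(1-\xi_U)_+=\begin{cases}\sqrt U/2,&U\le1,\\ U/(1+U),&U>1.\end{cases}$$

A **marked prior** generates an intensity vector $\tilde y$ of finite expected total, with $\tilde y_*=\lambda_*$. The symbols $i\in I$ are treated independently. With probability $w_i$, symbol $i$ is marked and $\tilde y_i$ is drawn from a law $\nu_i$ on $[0,\infty)$. Otherwise $\tilde y_i=\lambda_i\xi_{U_i}$.

For a sampling fraction $\theta$ and a pair of counts $(j,l)\ne(0,0)$, put
$$g_{jl}=\sum_iw_i\operatorname{poi}(\theta\mu_i,j)\,\mathbb E_{y\sim\nu_i}\operatorname{poi}(\theta y,l),\qquad g^\circ_{jl}=\sum_iw_i\operatorname{poi}(\theta\mu_i,j)\operatorname{poi}(\theta\lambda_i,l).$$
These are the expected numbers of marked symbols with counts $(j,l)$ under the prior and under the null.

**Proposition 2 (Marked priors).** *There is a universal $c_1\le1/16$ such that the following holds for every $R\ge1$, with $\theta=c_1/R$. Suppose that $q_*\ge\max_iq_i-1/100$ and:*

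- **(P1)** *$w_ie^{(\mu_i+y)/4}\le R$ for all $i$ and all $y$ in the support of $\nu_i$;*
- **(P2)** *$\sum_{(j,l)\ne0}\big(\sqrt{g_{jl}}-\sqrt{g^\circ_{jl}}\big)^2\le R\theta$;*
- **(P3)** *$\sum_i\lambda_i^2\min\{U_i,U_i^2\}\le R$.*

*Let $0<\varepsilon\le1/2$. Suppose that some distribution is $\varepsilon$-far from $q$, and that*
$$n\varepsilon\le\mathbb E\sum_i(\lambda_i-\tilde y_i)_++R(\sqrt\Lambda+1). \tag{3}$$
*Then no pair $(m',n')$ with $m'\le c_Rm$ and $n'\le c_Rn$ is sufficient for $(q,\varepsilon)$. Here $c_R>0$ depends only on $R$.*

The proof is in Appendix C. We apply the proposition to a concealed $p$, taking
$$\sigma_i=\mu_i+\lambda_i+y_i,\qquad w_i=e^{-(1-\theta)\sigma_i},\qquad \nu_i=\text{point mass at }y_i,\qquad U_i=10C_0^2u_i. \tag{4}$$
Thus a symbol copies its value from $p$ if it is absent from three auxiliary batches. Otherwise it receives a random sign or is thinned.

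The next inequality shows that the second operation recovers the distance lost by not copying.

**Lemma 1 (One-symbol inequality).** *For the choices (4), any $\theta\le1/2$, and any $y_i\ge0$,*
$$\rho\tau(1-w_i)\big(d_i-\lambda_i\gamma(U_i)\big)\le50a_i\delta_i^2-\frac{b_i\delta_i}{C_0}-\frac{\lambda_i^2h_i}{10C_0^2}.$$

Appendix B proves it by checking three cases.

**Proposition 3.** *There is a universal $c\in(0,1]$ with the following property. If $p$ is concealed at scale $(m,n)$ and is $\varepsilon$-far from $q$, where $\varepsilon\le1/2$, then no pair $m'\le cm$, $n'\le cn$ is sufficient for $(q,\varepsilon)$.*

*Proof.* We verify the hypotheses of Proposition 2 with a universal $R$. Condition (P1) is immediate, and (P3) follows from (C1).

For (P2), use the identity
$$w_i\operatorname{poi}(\theta\mu_i,j)\operatorname{poi}(\theta y_i,l)\operatorname{poi}(\theta\lambda_i,l')=\theta^{j+l+l'}\operatorname{poi}(\mu_i,j)\operatorname{poi}(y_i,l)\operatorname{poi}(\lambda_i,l'). \tag{5}$$
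Summing over $i$ and over one of the last two counts gives
$$g_{jl}=\sum_{l'}\theta^{j+l+l'}f_{jll'},\qquad g^\circ_{jl}=\sum_{l'}\theta^{j+l+l'}f_{jl'l}.$$
By the triangle inequality in $\ell_2$, the left side of (P2) is at most
$$\sum_{j}\sum_{l\ne l'}\theta^{j+l+l'}\big(\sqrt{f_{jll'}}-\sqrt{f_{jl'l}}\big)^2\le\theta\,\mathcal S(f).$$
Here we used $s^4\theta^s\le\theta$ for integers $s\ge1$ and $\theta\le1/16$. So (C3) gives (P2).

For the distance, sum Lemma 1 over $I$ and apply (C2):
$$\rho\tau\sum_i(1-w_i)\big(d_i-\lambda_i\gamma(U_i)\big)\le50C_0Z^{2/3}-\frac{\Phi(\tau)}{10C_0^2}.$$
Fix $Z$ so large that Proposition 1 holds and the right side is negative whenever $\Phi(\tau)\ge Z/C_0$. In the other case of (C1), $\rho\tau=1$. In both cases the sum is bounded above by a universal constant. Condition (C4) gives $d_*\le|y(I)-\Lambda|\lesssim\sqrt\Lambda+1$. Hence
$$n\,d_{\rm TV}(p,q)\le\sum_i\big[w_id_i+(1-w_i)\lambda_i\gamma(U_i)\big]+O(\sqrt\Lambda+1). \tag{6}$$
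The sum in (6) equals $\mathbb E\sum_i(\lambda_i-\tilde y_i)_+$, so (3) holds. None of these constants depends on $\theta$. $\square$

*Proof of Theorem 1.* Run the test of Section 4 at scale $(m/c,n/c)$. If $(m,n)$ is sufficient for $(q,\varepsilon)$, then by Proposition 3 no $\varepsilon$-far $p$ is concealed. Proposition 1 bounds both errors by $0.2$. Aborting when a Poisson batch exceeds $100$ times its mean adds at most $0.04$ to each error. $\square$

Propositions 1 and 3 also characterize the optimal radius in the range $\varepsilon\le1/2$. Up to constant factors in $m$ and $n$, it is the supremum of $d_{\rm TV}(p,q)$ over concealed $p$.

## 6 WHY THE UNSEEN SYMBOLS ARE COPIED

This section gives intuition and is not used in the proofs.

When $mq_i$ is large, the count $X_i$ reveals $q_i$ up to a constant factor. The symbol then behaves as in identity testing. This is why our variance profile is the known-null profile with $q_i$ replaced by $q_i+1/m$.

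Below $1/m$, a test sees only pooled quantities such as $\sum_iq_i^jp_i^l$. An adversary can delete symbols at one scale and repair these sums with symbols at other scales. The best such repair is a moment problem that depends on the fine structure of $q$.

Copying makes it unnecessary to solve that problem, because an alternative that passes the symmetry check already solves it approximately. The check is loose at high counts, where the permitted error grows polynomially. Identity (5) multiplies that error by a geometrically small factor. A hard cutoff on $q_i$ has no such identity and could destroy the cancellations in the repair.

## 7 LIMITATIONS AND CONCLUSION

We treat constant error probability and $\varepsilon\le1/2$, and we have not optimized the constants. The instance $q$ is the distribution with the larger sample. Formula (1) covers equal sample sizes on an infinite alphabet. In the remaining cases the test is still optimal, but outside the Zipfian class our description of its radius is variational.

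Within this range, a two-sample test needs neither the radius nor the shape of the null. One procedure matches every specialized test up to a constant factor in the sample sizes, with no change in $\varepsilon$.

## A DETAILS OF THE UPPER BOUND

In this appendix, implicit constants do not depend on $Z$.

### A.1 Moments of the weights

For $X\sim{\rm Poi}(\mu)$, the ratio $(1+X)/(1+\mu)$ has bounded moments of orders $4$ and $-4$. The negative moment follows from $\mathbb E[((X+1)\cdots(X+4))^{-1}]\le\mu^{-4}$.

Consequently, if a positive function $G$ satisfies $G(s)/G(s')\le\max\{s/s',s'/s\}^4$, then
$$\mathbb EG(X+1)\asymp\mathbb EG(X+2)\asymp G(1+\mu).$$
The lower bounds use $\mathbb EG\ge1/\mathbb E(1/G)$. Together with $\mathbb E[XG(X)]=\mu\,\mathbb EG(X+1)$, this gives (2) and
$$\mathbb E\alpha_i^2\lesssim a_i^2\le h_i,\qquad\mathbb E\widehat\Phi(\tau)\asymp\Phi(\tau),\qquad\mathbb E\beta_i^2\asymp\rho\tau\lambda_ih_i^2/z_i.$$
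We have $\rho\tau\le1$, $\lambda_i\le1/z_i$ and $h_i^2/z_i=\min\{1,z_i^{5/3}\}$. Therefore
$$\mathbb E\beta_i^2\lesssim\min\{\lambda_ia_i^2,\,a_i\}. \tag{7}$$

### A.2 The pilot and the calibration

An empirical distribution based on $N$ samples has expected squared $\ell_2$ error at most $1/N$. So a constant-size pilot gives $q_*\ge\max_iq_i-1/100$ with probability at least $0.99$. Condition on $*$.

Fix $\tau\le1/\rho$. Let $\zeta_i$ be the $i$th term of $\widehat\Phi(\tau)$, and let $\varphi_i=\lambda_i^2h_i$. Since $h(z)\le z$, we have $\varphi_i\le\lambda_i\le\mu_i$ and $\rho^2h(\tau)\le1$. We claim that $\mathbb Ee^{-\zeta_i}\le e^{-c'\varphi_i}$ for a universal $c'>0$.

- If $\mu_i\le4$, then $X_i^\circ=2$ has probability $\gtrsim\mu_i^2$. Hence $1-\mathbb Ee^{-\zeta_i}\gtrsim\mu_i^2\rho^2h(\tau)\ge\varphi_i$.
- If $\mu_i>4$, then $X_i^\circ\ge\mu_i/2$ with probability at least $1-e^{-\mu_i/8}$. On this event $\zeta_i\ge\varphi_i/8$, because $x^2h(\tau/x)$ increases in $x$. Thus $1-\mathbb Ee^{-\zeta_i}\gtrsim\varphi_i$ when $\varphi_i\le16$. Otherwise $\mathbb Ee^{-\zeta_i}\le2e^{-\varphi_i/8}\le e^{-\varphi_i/16}$.

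It follows that $\mathbb P(\widehat\Phi(\tau)\le Z)\le e^{Z-c'\Phi(\tau)}$.

Both $\Phi$ and $\widehat\Phi$ are continuous, nondecreasing and vanish at $0$. Apply the last bound at the point where $\Phi=C_0Z$, if there is one in $(0,1/\rho]$. Apply Markov's inequality at the largest $\tau\le1/\rho$ with $\Phi(\tau)\le Z/C_0$. For large $C_0$, the calibrated $\tau$ then satisfies (C1) with probability at least $0.98$.

### A.3 Proof of Proposition 1

Condition on $*$ and $\tau$ with these properties. They hold with probability at least $0.97$.

**The statistic $T_1$.** Put $A=\sum\alpha_i\delta_i^2$ and $V=\sum\alpha_i^2\lambda_i^2$. Given $X$, the mean of $T_1$ is $A$ and its variance is
$$\sum_i\alpha_i^2\big[2(y_i+\lambda_i)^2+4(y_i+\lambda_i)\delta_i^2\big]\lesssim V+A+A\sqrt{V+A}.$$
Here we used $\alpha_i\le1$, which gives $\sum\alpha_i^2(y_i+\lambda_i)^2\le8V+2A$. Also $\mathbb EV\lesssim Z$. Under the null, $T_1$ therefore has mean $0$ and variance $O(Z)$.

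Each $\alpha_i$ is at least $a_i/200$ with probability at least $199/200$. By Markov's inequality, with probability at least $0.99$ the exceptional symbols carry at most half of $\sum a_i\delta_i^2$. In that case $A\ge\sum a_i\delta_i^2/400$.

So if $\sum a_i\delta_i^2>800Z^{2/3}$, then $A>2Z^{2/3}$ and $V\lesssim Z$ with probability at least $0.98$. Chebyshev's inequality gives rejection with probability at least $0.98-O(Z^{-1/6})$.

**The statistic $T_2$.** Suppose that $\sum a_i\delta_i^2\le800Z^{2/3}$, which includes the null. The mean of $T_2$ is $\sum b_i\delta_i$. By (7),
$$\operatorname{Var}T_2\le\sum_i\mathbb E\beta_i^2\,(2\lambda_i+|\delta_i|+\delta_i^2)\lesssim\sum_i(\lambda_i^2a_i^2+a_i\delta_i^2)\lesssim Z.$$
So $T_2$ is within $Z^{2/3}$ of its mean with probability $1-O(Z^{-1/3})$.

**The statistics $T_3$ and $T_4$.** A nonnegative variable $N$ with $\operatorname{Var}N\le\mathbb EN$ satisfies $\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le1$. This applies to each $F_{jll'}$ with $l\ne l'$, and to both totals. The weights $(j+l+l')^{-4}$ are summable. Hence
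$$\mathbb E\big(\sqrt{T_3}-\sqrt{\mathcal S(f)}\big)^2\lesssim1,\qquad\mathbb E\big(\sqrt{T_4}-|\sqrt{y(I)}-\sqrt\Lambda|\big)^2\lesssim1.$$
Both population quantities vanish under the null.

Take $C_0\ge802$ and $Z$ large. The null is then accepted with conditional probability at least $0.9$. A violation of (C2), (C3) or (C4) is rejected with conditional probability at least $0.9$. Since $0.97\cdot0.9>0.8$, the proposition follows. $\square$

## B THE ONE-SYMBOL INEQUALITY

Drop the index $i$. The case $\lambda=0$ is trivial. Otherwise put
$$x=-\delta/\lambda\le1,\qquad\omega=(1-w)\frac{1+\mu}{\mu},\qquad\hat b=\frac{b}{C_0\lambda h},\qquad\eta=\frac1{10C_0^2}.$$
By (2), $10\eta\le\hat b\le1$. Since $1-w\ge1-e^{-\mu/2}\ge\mu/(2+\mu)$, we have $\omega\ge1/2$. If $x\ge0$, then $\sigma\le3\mu$, so $1-w\le\min\{1,3\mu\}$ and $\omega\le4$.

Note that $\rho\tau(1-w)=\omega\lambda z$ and $U=u/\eta$. After division by $\lambda^2$, Lemma 1 reads
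$$\omega z\,\big(x_+-\gamma(U)\big)\le50ax^2+\hat bhx-\eta h.$$

**Case $z\ge1$, $x\ge1/2$.** Here $a=1$, $h=u\ge1$, $z=u^2$ and $1-\gamma(U)\le\eta/u$. The left side is at most $4\eta u$. The right side is at least $5\eta u-\eta u$.

**Case $z\ge1$, $x<1/2$.** Since $\gamma(U)\ge3/4$, the left side is at most $-u^2/8$. Minimizing over $x$ shows that the right side is at least $-u^2/200-\eta u\ge-u^2/8$.

**Case $z<1$.** Here $a=u$, $h=u^2$, $z=u^{3/2}$ and $\gamma(U)\ge\gamma(u)=\sqrt u/2$. Write $x=s\sqrt u$ and divide by $u^2$. The left side is at most $4|s|-1/4$. The right side is at least $50s^2-|s|-\eta$. The claim follows from $50s^2-5|s|\ge-1/8$ and $\eta\le1/10$. $\square$

## C DETAILS OF THE LOWER BOUND

We prove Proposition 2. Suppose first that $\Lambda$ is below a constant depending on $R$. Then (3) gives $n\varepsilon=O_R(1)$. The segment from $q$ to an $\varepsilon$-far distribution contains a point whose distance from $q$ lies in $(\varepsilon,2\varepsilon]$. Separating it from $q$ requires $n'\ge1/(6\varepsilon)$, which proves the claim. From now on, $\Lambda$ is sufficiently large in terms of $R$.

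### C.1 The prior is indistinguishable from the null

We use the following consequence of Theorem 1 of Roos (1999). Consider independent trials, where trial $i$ produces type $o$ with probability $r_{io}$ and otherwise produces nothing. Then the vector of type counts is within total variation distance
$$8.8\sum_o\frac{\sum_ir_{io}^2}{\sum_ir_{io}}\le8.8\sum_o\sup_ir_{io} \tag{8}$$
of independent Poisson variables with the same means. By truncation, the second bound extends to countably many trials and types when $\sum_{i,o}r_{io}<\infty$.

We also use the Hellinger bound $\|\sqrt v-\sqrt{v'}\|_2$ on the total variation distance between two vectors of independent Poisson variables with means $v$ and $v'$.

At sampling fraction $\theta$, symbol $i$ has the null count law $P_i={\rm Poi}(\theta\mu_i)\otimes{\rm Poi}(\theta\lambda_i)$. Under the prior, let $Q_i$ be its law when marked and $\tilde P_i$ its law when unmarked. The *fingerprint* is the multiset of nonzero count pairs over $I$.

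**Unmarked symbols.** If $U_i\le1$, then $\theta\lambda_iU_i\le\theta\sqrt R\le1$ by (P3), and
$$\chi^2(\tilde P_i\|P_i)=\cosh(\theta\lambda_iU_i)-1\le\theta^2\lambda_i^2U_i^2.$$
If $U_i>1$, Taylor's theorem and $\sum_l|\partial_t^2\operatorname{poi}(t,l)|\le4$ give $d_{\rm TV}(\tilde P_i,P_i)\le\theta^2\lambda_i^2U_i$. The squared Hellinger distances therefore sum to $O(\theta^2R)$. Replacing every $\tilde P_i$ by $P_i$ changes the joint law by $O(c_1)$.

**Marked symbols.** It remains to compare the fingerprints of $\bigotimes_iP_i$ and $\bigotimes_i[(1-w_i)P_i+w_iQ_i]$. Draw marks under the null too, where they have no effect. Reveal the identity and counts of every unmarked symbol with nonzero counts. This information has the same law in both experiments.

Symbol $i$ stays hidden with probability $H_i=w_i+(1-w_i)P_i(0)\ge e^{-2\theta\mu_i}$. Given the revealed information, hidden symbols are independent. A hidden symbol produces $o=(j,l)\ne0$ with probability $w_iP_i(o)/H_i$ in the first experiment and $w_iQ_i(o)/H_i$ in the second.

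By (P1), $\lambda_i\le\mu_i$ and $t^j/j!\le8^je^{t/8}$, both probabilities are at most $\eta_o:=R(8\theta)^{j+l}$. These bounds satisfy $\sum_{o\ne0}\eta_o\lesssim c_1$. By (8), the two hidden fingerprints are conditionally within $O(c_1)$ of Poisson vectors. Call their conditional means $v^\circ$ and $v$.

Over the revealed information, $\mathbb Ev_o=g_o$ and $\operatorname{Var}v_o\le\eta_og_o$. So $\mathbb E(\sqrt{v_o}-\sqrt{g_o})^2\le\eta_o$, and likewise for $v^\circ$ and $g^\circ$. With (P2), this gives
$$\mathbb E\|\sqrt v-\sqrt{v^\circ}\|_2\lesssim\sqrt{c_1}.$$
We fix $c_1$ so that the null and prior fingerprints are within total variation distance $10^{-4}$. Subsampling preserves this bound at every fraction $\theta'\le\theta$.

### C.2 The prior almost reaches the radius

For a summable vector $y\ge0$ on $\mathcal X$, put
$$\Gamma(y)=\min\Big\{\sum_{i\in\mathcal X}(\lambda_i-y_i)_+,\ \sum_{i\in\mathcal X}(y_i-\lambda_i)_+\Big\}.$$
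If $\Gamma(y)>n\varepsilon$, then $y/y(\mathcal X)$ is $\varepsilon$-far from $q$. Indeed, rescaling $y$ to total $n$ lowers the first sum by at most $(n-y(\mathcal X))_+$, and the first sum minus this amount is $\Gamma(y)$.

Let $D=\sum_i(\lambda_i-\tilde y_i)_+$. By (P1), (P3) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}D\le\sum_iw_i\lambda_i^2+\sum_i\lambda_i^2\min\{U_i,1\}\le4R\Lambda+\sqrt R\,\Lambda.$$

Under the null, the total second count over $I$ is within $100\sqrt{\theta\Lambda}$ of $\theta\Lambda$ with probability at least $1-10^{-4}$. By C.1, the same holds under the prior with probability at least $1-2\cdot10^{-4}$. Given $\tilde y$, this total is ${\rm Poi}(\theta\tilde y(I))$. If $|\tilde y(I)-\Lambda|>A\sqrt\Lambda$ for a large constant $A=A(R)$, it falls in that window with probability at most $1/2$.

Combining these facts with (3), and enlarging $A$, we find that with probability at least $0.999$,
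$$|\tilde y(I)-\Lambda|\le A\sqrt\Lambda\qquad\text{and}\qquad\Gamma(\tilde y)\ge n\varepsilon-2A\sqrt\Lambda. \tag{9}$$

### C.3 Recovering the remaining distance

Call $i\in I$ *heavy* if $\lambda_i>K_R$. By (P1) and (P3), we can choose the constant $K_R$ so that heavy symbols have $w_i\le1/2$ and $U_i\le1/4$.

When (9) holds and $\Gamma(\tilde y)\le n\varepsilon$, we modify $\tilde y$ by the first available of the following two moves. In all other cases we leave it unchanged. Call the result $y^+$.

**Shift.** This move is available if $\mathcal X$ splits into a set on which $\tilde y\le\lambda$ and a set on which $\tilde y\ge\lambda$, each of $\tilde y$-mass at least $\Lambda/1000$. Move mass $3A\sqrt\Lambda$ from the first set to the second, proportionally within each set. Both sums in $\Gamma$ rise by this amount, so $\Gamma(y^+)>n\varepsilon$. Moreover, $\|\sqrt{y^+}-\sqrt{\tilde y}\|_2^2=O_R(1)$.

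**Sparse thinning.** Let $J$ consist of the non-heavy $i\in I$ with $\lambda_i/5\le\tilde y_i\le10\lambda_i$. This move is available if $\lambda(J)\ge\Lambda/20$. Independently for each $i\in J$, with probability $\eta=600A/\sqrt\Lambda$, multiply $\tilde y_i$ by a copy of $\xi_9$.

This preserves means. Each of the two sums in $\Gamma$ rises in expectation by
$$\eta\sum_{i\in J}\big(\min\{\lambda_i,\tilde y_i\}-\lambda_i/10\big)\ge3A\sqrt\Lambda,$$
and has variance at most $9\eta\sum_J\tilde y_i^2=O_R(\sqrt\Lambda)$. So $\Gamma(y^+)>n\varepsilon$ with probability at least $1/2$.

To bound the cost, let $\zeta,\zeta'$ be independent copies of the overall multiplier, and let $t=\theta'\tilde y_i\le1/81$. The $\chi^2$ divergence at symbol $i$ is
$$\mathbb Ee^{t(\zeta-1)(\zeta'-1)}-1\le81t^2\eta^2.$$
These terms sum to $O_R(\theta'^2)$.

Thus, for a small $\theta'=\theta'(R)$ and each fixed $\tilde y$, either move changes the law of the sample at fraction $\theta'$ by at most $10^{-4}$. We now show that a move is available often enough.

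*Suppose that the heavy symbols have $\lambda$-mass at least $\Lambda/10$.* If $\lambda_*\ge\Lambda/100$, let $G_-=\{*\}$ and let $G_+$ be the heavy set. Otherwise $q_*<1/100$, so every $\lambda_i\le n/50\le\Lambda/40$. We can then split the heavy set into $G_-$ and $G_+$, each of $\lambda$-mass at least $\Lambda/40$.

A heavy symbol has $\tilde y_i\ge\lambda_i$ with probability at least $1/4$, and $\lambda_i/2\le\tilde y_i\le\lambda_i$ with probability at least $1/4$. By the reverse Markov inequality, with probability at least $1/7$ the symbols of the first kind carry an eighth of $\lambda(G_+)$. Independently, the same holds for the second kind in $G_-$, and surely so, with the whole mass, if $G_-=\{*\}$. So the shift is available with probability at least $1/49$.

*Suppose that the heavy symbols have $\lambda$-mass below $\Lambda/10$.* Assume that (9) holds, that $\Gamma(\tilde y)\le n\varepsilon$, and that sparse thinning is unavailable. Symbols with $\tilde y_i>10\lambda_i$ have $\lambda$-mass at most $\Lambda/9$. So those with $\tilde y_i<\lambda_i/5$ have $\lambda$-mass at least $0.73\Lambda$.

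It follows that $D\ge0.58\Lambda$ and $\Gamma(\tilde y)\ge0.55\Lambda$. Since $\Gamma(\tilde y)\le n/2$, we get $\lambda_*=n-\Lambda\ge\Lambda/10$. The set $\{\tilde y>\lambda\}$ has $\tilde y$-mass at least $\Gamma(\tilde y)$, and its complement contains $*$. So the shift is available.

In both situations, $\mathbb P(\Gamma(y^+)>n\varepsilon)\ge1/100$.

### C.4 Reduction to fixed sample sizes

Suppose that $(m',n')$ is sufficient. By majority vote there is a test with errors at most $10^{-4}$ and sample sizes $O(m')$ and $O(n')$. Run it on Poisson samples at fraction $\theta'$, and reject if either sample is too short.

If $m'\le c_Rm$ and $n'\le c_Rn$ with $c_R$ small, this test rejects the null with probability at most $3\cdot10^{-4}$. Under the prior $y^+$, it rejects with probability at least $0.009$. Both bounds hold after any relabeling.

Choose a finite set that contains all sampled symbols with probability at least $1-10^{-4}$ in both experiments, and relabel by a uniformly random permutation of this set. Outside that exceptional event, the relabeled data are a randomized function of the fingerprint and the counts of $*$. By C.1 and C.3, the two rejection probabilities differ by at most $4\cdot10^{-4}$. This is a contradiction. $\square$

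## D THE FORMULA FOR EQUAL SAMPLE SIZES

We first record two estimates that hold for all $m\ge n$. If $p$ is concealed, then
$$\sum_{i\in I}e^{-\sigma_i}\delta_i^2\lesssim\Big(1+\sum_{i\in I}\lambda_i^2e^{-\mu_i}\Big)^{1/2}. \tag{10}$$
To see this, write $\langle x,x'\rangle=\sum_Ie^{-\sigma_i}x_ix_i'$. Then
$$2f_{020}=\langle y,y\rangle,\qquad\rho f_{110}=\langle\lambda,y\rangle,\qquad2f_{002}=\rho f_{101}=\langle\lambda,\lambda\rangle.$$
By (C3), both $\langle y,y\rangle$ and $\langle\lambda,y\rangle$ are within $O(1+\sqrt{\langle\lambda,\lambda\rangle})$ of $\langle\lambda,\lambda\rangle$. Expanding $\langle\delta,\delta\rangle$ gives (10).

Next, let $y\in[0,\bar y]$ be random, with mean $\lambda$ and variance $v$, and let $\theta\bar y\le1$. Taylor's theorem gives
$$|\mathbb E\operatorname{poi}(\theta y,l)-\operatorname{poi}(\theta\lambda,l)|\le2^{l+1}\theta^2v\,(\theta\bar y)^{(l-2)_+}/l!. \tag{11}$$

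For the rest of this appendix, $m=n$ and sums run over $i\ge2$. Put
$$B=\sum\lambda_i^2e^{-\lambda_i},\qquad B_0=\sum_{\lambda_i\le1}\lambda_i^2,\qquad W=\sum_{\lambda_i>1}\lambda_i^{2/3}.$$
Call a vector $0\le x\le\lambda$ *$K$-feasible* if
$$\sum_{\lambda_i\le1}x_i^2\le K\sqrt{1+B}\qquad\text{and}\qquad\sum_{\lambda_i>1}x_i^4/\lambda_i^2\le K.$$
By water filling and Hölder's inequality, the $1$-feasible vector of largest sum is
$$x_i=\min\{\lambda_i,t\}\ \ (\lambda_i\le1),\qquad x_i=\lambda_i^{2/3}W^{-1/4}\ \ (\lambda_i>1), \tag{12}$$
where $t=nt_n$. For this vector, $n\mathcal E_n(q)=\sum x_i+\sqrt{n(1-q_1)}+1$.

### D.1 Upper bound

We show that a concealed $p$ satisfies $d_{\rm TV}(p,q)\le\mathcal E_{n/K}(q)$ for a universal $K$.

Since $\tau\le1$, we have $\Phi(\tau)=\tau^{4/3}S$, where $S=\sum_I\lambda_i^2(1+\lambda_i)^{-4/3}$. Conditions (C1) and (C2) give
$$\sum_I\delta_i^2(1+\lambda_i)^{-2/3}\lesssim\tau^{-2/3}\lesssim\sqrt{1+S}.$$
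By the Cauchy–Schwarz inequality, the deficits $d_i$ with $i\in I$ and $\lambda_i>1$ sum to $O((1+S)^{3/4})$. By (10), those with $\lambda_i\le1$ have squares summing to $O(\sqrt{1+B})$.

If $*\ne1$, then $q_1\le0.505$, and the symbols $1$ and $*$ affect the bounds by $O(\sqrt n)=O(\sqrt{n(1-q_1)})$. Using (C4), we obtain in either case
$$n\,d_{\rm TV}(p,q)\le\sum x_i+C'\max\{W,B_0\}^{3/4}+O\big(\sqrt{n(1-q_1)}+1\big).$$
Here $C'$ is universal, and $x$ is an $O(1)$-feasible vector supported on $\{\lambda_i\le1\}$.

If $\max\{W,B_0\}$ is below a large constant, the middle term is absorbed in the last one. Otherwise we absorb it into $x$.

- If $W\ge B_0$, set $x_i=C'\lambda_i^{2/3}W^{-1/4}\le\lambda_i$ for $\lambda_i>1$.
- If $B_0>W$, then $B\asymp B_0$. The symbols with $\lambda_i\le1$ and $x_i<\lambda_i/2$ have $\lambda$-mass at least $B_0-4\sum x_i^2\ge B_0/2$. Add $2C'B_0^{-1/4}\lambda_i$ to $x_i$ for each of them.

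In both cases $x$ remains $K_1$-feasible for a universal $K_1$.

Now pass to sample size $n/K$, and let $B'$ be the new value of $B$. Then $B\le K^2B'$ and $\sum_{\lambda_i\le K}\lambda_i^2\le eK^2B'$. Applying Cauchy–Schwarz on $1<\lambda_i\le K$ gives
$$\sum_{\lambda_i\le K}(x_i/K)^2\le K^{-1}\big(K_1+\sqrt{eK_1}\big)\sqrt{1+B'}.$$
The fourth-power constraint improves by a factor $K^2$. For large $K$, the vector $x/K$ is therefore $1$-feasible at size $n/K$, and the last two terms of (1) cover the remaining error.

By Proposition 1, $\mathcal E_n(q)\le\varepsilon$ thus implies that $O(n)$ samples from each distribution are sufficient.

### D.2 Lower bound

Suppose that $\varepsilon<\mathcal E_n(q)$. Take $*=1$ and $x$ as in (12), and define a marked prior.

- For $\lambda_i\le1$, put $w_i=1$ and $U_i=0$. If $\lambda_i\le2t$, delete the symbol. Otherwise use $\lambda_i\pm2t$ with a fair sign.
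- For $\lambda_i>1$, put $w_i=e^{-\lambda_i/2}$, and let $\nu_i$ be the point mass at $\lambda_i$. Put $U_i=36x_i^2/\lambda_i^2\le1$ if $W\ge6^4$, and $U_i=0$ otherwise.
- Spread the total intensity of the deleted symbols equally over $N$ of them, chosen so that their total $\lambda$-mass tends to $0$ as $N\to\infty$. This is possible because $\mathcal X$ is infinite.

As $N\to\infty$, the effect of the last step on $g$ converges in $\ell_1$ to adding $\theta$ times the deleted intensity to $g_{01}$. We compute in this limit and then fix a large $N$. Conditions (P1) and (P3) hold with universal constants. The expected deficit is at least $\sum x_i-O(1)$, so (3) holds as well.

It remains to check (P2). For $s\ge2$, put
$$B_s=\sum\lambda_i^se^{-\lambda_i},\qquad V_s=\sum_{\lambda_i\le1}x_i^2\lambda_i^{s-2}.$$
For $(j,l)\ne0$ and $s=\max\{j+l,2\}$, there is a universal $C_2$ with
$$|g_{jl}-g^\circ_{jl}|\le\frac{(C_2\theta)^{j+l}V_s}{j!\,l!},\qquad g^\circ_{jl}\ge\frac{\theta^{j+l}B_s}{4\,j!\,l!}. \tag{13}$$
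For the first bound, apply (11) to the symbols with random signs. A deleted symbol has $\lambda_i\le2x_i$ and contributes at most $2(\theta\lambda_i)^s/(j!\,l!)$. Its linear term at $(0,1)$ is cancelled by the spreading step. The second bound uses $w_ie^{-2\theta\lambda_i}\ge e^{-3\lambda_i/4}$.

We claim that $V_s^2\lesssim1+B_s$. We have $V_s\le V_2\le\sqrt{1+B}$, which suffices if $B\le1$. Otherwise consider the probability measure proportional to $\lambda_i^2e^{-\lambda_i}$. The function $(x_i/\lambda_i)^2\mathbf 1\{\lambda_i\le1\}$ is nonincreasing in $\lambda_i$, while $\lambda_i^{s-2}$ is nondecreasing. Chebyshev's association inequality gives $V_s\le eV_2B_s/B$. Hence $V_s^2\le eV_2^2B_s/B\le2eB_s$.

Finally, use
$$(\sqrt g-\sqrt{g^\circ})^2\le\min\{|g-g^\circ|,\ (g-g^\circ)^2/g^\circ\},$$
taking the first bound when $B_s\le1$ and the second otherwise. By (13), the $(j,l)$ term of (P2) is at most $(O(\theta))^{j+l}$. The sum is $O(\theta)$ for small $\theta$, so (P2) holds with a large universal $R$.

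Proposition 2 shows that $\Omega(n)$ samples are necessary. Apply this at half of $\inf\{n:\mathcal E_n(q)\le\varepsilon\}$. Together with D.1, this proves Theorem 2. $\square$

## E ZIPFIAN LAWS

We prove Corollary 1. In this appendix, constants may depend on $\kappa$.

**Upper bound.** The envelope and $\varepsilon\ge1/L$ give an index $r\lesssim M$ with $\sum_{i>r}q_i\le\varepsilon-1/L$. Splitting the sum at $i=m/L$ gives $\sum\lambda_i^2e^{-\mu_i}\lesssim n^2/(Lm)$. Also $L\lesssim\log M\lesssim\sqrt M$, because the first $M+1$ symbols carry mass at least $2/3$.

Let $p$ be concealed, and apply (6). Each summand with $i>r$ is at most $\lambda_i$. For $i\le r$, the Cauchy–Schwarz inequality, $w_i^2\le e^{-\sigma_i}$ and (10) give
$$\sum_{i\le r}w_id_i\lesssim\sqrt M\,\big(1+n^2/(Lm)\big)^{1/4}.$$
Hölder's inequality, $\gamma(U)^4\le\min\{U,U^2\}$ and (C1) give
$$\sum_{i\le r}\lambda_i\gamma(U_i)\lesssim\Big(\sum_{i\le r}\lambda_i^{2/3}\Big)^{3/4}\lesssim(n/L)^{1/2}M^{1/4}.$$
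If $n$ is a large multiple of $n^*$, these two terms and the $O(\sqrt n)$ error in (6) total at most $n/L$. Hence $d_{\rm TV}(p,q)\le\varepsilon$. Applying this at a fixed fraction of the available sample sizes, Proposition 1 gives sufficiency.

**Lower bound.** We use the retention profile of Dewasurendra (2026). Let $*=1$, $r=\lfloor M/K\rfloor$, and $\pi_i=(r/i)^{1/3}$ for $r<i\le k$. Since $\sum_{i>r}q_i\pi_i\le3\kappa/L$, a large $K=K(\kappa)$ gives
$$\sum_{i>r}q_i(1-\pi_i)\ge\varepsilon,\qquad V:=\sum_{i>r}\lambda_i^2/\pi_i\lesssim\frac{n^2}{L^2M}.$$
It is enough to verify Proposition 2, with $R=R(\kappa)$, at every scale $m\ge n$ with $n\le c'n^*$ for a small $c'=c'(\kappa)$. Rescaling both sizes by $c_R$ then gives the claim.

If $n\le L\sqrt M$, mark nothing. Put $U_i=1/\pi_i-1$ for $r<i\le k$, and $U_i=0$ elsewhere. Then $\gamma(U_i)\ge1-\pi_i$, and the sum in (P3) is at most $V\lesssim1$.

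Otherwise $2L\le m\le c'^2LM$ and $n^2m\le L^3M^2$. For small $c'$ we also have $2m/L\le r$. Put all $U_i=0$, and mark exactly the following symbols.

- For $r<i\le k$, use the intensity $\lambda_i/\pi_i$ with probability $\pi_i$, and $0$ otherwise.
- For $m/L\le i\le2m/L$, keep the intensity $\lambda_i$.

Every marked symbol has $\mu_i\le\kappa$ and intensity at most $\kappa\rho$. So (P1), (P3) and (3) hold. Inequality (11) for the first group, and $\mu_i\ge1/(2\kappa)$ for the second, give
$$|g_{jl}-g^\circ_{jl}|\le V\,\frac{(C_\kappa\theta)^{j+l}\rho^{(l-2)_+}}{j!\,l!},\qquad g^\circ_{jl}\gtrsim\frac mL\,\frac{(\theta/2\kappa)^{j+l}\rho^l}{j!\,l!}.$$
For small $\theta$, the left side of (P2) is therefore at most a constant times
$$\theta\,\frac{V^2L}{m\rho^2}\lesssim\theta\,\frac{n^2m}{L^3M^2}\le\theta.$$
Proposition 2 applies. Setting $m=n$ in $n\asymp n^*$ gives $n\asymp LM^{2/3}$. $\square$
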